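# Near-minimax ARX estimation of unstable poles in Gaussian feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed plant, the unstable roots of an ARX model have been observed to stay accurate as the model order grows. We determine how their accuracy depends on the complexity of the true system. We consider stationary Gaussian single-input single-output loops whose input–output spectrum is bounded above and below, with an isolated simple unstable pole. The controller is unknown and the reference is not recorded.

If the ARX coefficients of the loop beyond lag $j$ have energy $O(j^{-2s})$, the minimax error from $N$ samples is of order $N^{-\min(1/2,\,2s)}$, up to a logarithmic factor when $s\le1/4$. Least squares with order $N/\log^2N$ achieves this for all $s>0$ at once. For $s>1/4$ it is asymptotically normal and attains the limiting Cramér–Rao variance.

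If instead all time constants of the loop and of its predictor are at most $m$, an averaged gradient estimate attains the same variance for $m=o(N/\log^2N)$. No estimator has uniform rate $N^{-1/2}$ once $m\ge9N/\log N$.

## 1 Introduction

Autoregressive exogenous (ARX) models are estimated by linear regression, and they approximate a wide class of linear systems when their order is high. The usual price is a variance that grows with the order.

Unstable poles appear to be an exception. Mårtensson and Hjalmarsson [1] showed that their asymptotic variance has a finite limit when first the sample size $N$ and then the model order $n$ tend to infinity. Galrinho, Everitt and Hjalmarsson [2] found the limit of the ARX model when the unstable poles are absent from the noise model. In their simulations, the unstable roots were about as accurate at order 100 as at order 15. They left the analysis of an order growing with $N$ to future work.

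These findings concern one fixed system. They suggest a stronger principle: an unstable pole can be identified accurately however complex the rest of the loop is. Insensitivity of this kind can be arranged by input design [3]. Deciding whether it holds for ordinary closed-loop data requires error bounds that are uniform over systems, and lower bounds for all estimators.

The classical limit theorems do not reach this question. Those of [4,5] require $n^3/N\to0$ and neglected coefficients with absolute sum $o(N^{-1/2})$; see [6] for ARX models. For coefficients of size $k^{-s-1/2}$, these conditions mean $s>2$. The recent analysis [7] allows weak noise moments and bounds the error of the whole parameter vector when $n^2\log n/N\to0$. The finite-sample bounds for unstable plants in [8] use a recorded excitation as an instrument.

Several ideas that we use come from statistics. The truncation bias of an autoregressive impulse response is essentially a product of two approximation errors [9]. Products of this kind appear in series regression with independent observations [10]. They also underlie the smoothness threshold $1/4$ for quadratic and related functionals [11,12]. In an ARX model, however, each noise sample enters many later regressors, so one cannot condition on the design. The main difficulty is to show that this creates no larger bias when $n$ is nearly $N$.

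We work with stationary Gaussian loops with a well-conditioned spectrum and an isolated simple unstable pole, and make three contributions. First, we expand the least-squares estimate for every order $n=o(N/\log N)$, uniformly over loops with tail energy $O(j^{-2s})$. A single choice of order then gives an efficient pole estimate for all $s>1/4$. Second, we attain the same variance uniformly over loops of any order whose time constants are $o(N/\log^2N)$. Third, we prove lower bounds for all estimators. They show that the threshold $1/4$ is sharp, and that the limit on the time constants is sharp up to one logarithm.

## 2 Problem Statement

Let $x_t=[y_t\;\;u_t]^T$ contain the output and the input, and suppose that

$$
W(q)x_t=\xi_t,\qquad
W=\begin{bmatrix}A/\sigma&-B/\sigma\\ P&Q\end{bmatrix}
=\sum_{k\ge0}W_kq^{-k}. \tag{1}
$$

Here $q^{-1}$ is the delay operator, the $W_k$ are real, $A(\infty)=1$, $B(\infty)=0$ and $\sigma>0$. The noise $\xi_t=[\xi_{1,t}\;\;\xi_{2,t}]^T$ is white and Gaussian with covariance $I$. The first row describes the plant $G=B/A$ and its disturbance. The second describes the controller $K=P/Q$ and the reference. Only $x_t$ is observed.

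We assume that $W$ and $M=W^{-1}$ are analytic in $|z|>1$, including infinity, and that for some $\kappa>1$

$$
\|W(z)\|\le\kappa,\qquad\|M(z)\|\le\kappa \tag{2}
$$

in this region. The data are the stationary solution $x_t=M(q)\xi_t$, whose spectrum lies between $\kappa^{-2}I$ and $\kappa^2I$. Since $W$ is invertible, $A$ and $B$ have no common zero in $|z|>1$. The zeros of $A$ there are thus the unstable poles of $G$.

This covers the setting of [2]. Let $y=Gu+He$ and $u=r-Ky$ be an internally stable rational loop, with $K$ stable and no pole of $G$ on the unit circle. Let $e$ be Gaussian white noise with variance $\lambda_e$, independent of $r=\Psi\xi_2$, and let $H$ and $\Psi$ be stable and inversely stable. By the main theorem of [2], (1) and (2) hold with

$$
A=\frac{F_a}{HF_a^*},\quad B=AG,\quad \sigma^2=\lambda_e\prod_k|p_k|^2,\quad P=\frac K\Psi,\quad Q=\frac1\Psi. \tag{3}
$$

The monic polynomials $F_a$ and $F_a^*$ have as roots the unstable poles $p_k$ and their reciprocals, respectively.

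Fix $\varrho>1$, a closed disc $\mathcal D\subset\{|z|>\varrho\}$ and $\delta>0$. We assume that

$$
A\text{ has exactly one zero }p\text{ in }\mathcal D,\text{ counted with multiplicity, and }|A|\ge\delta\text{ on }\partial\mathcal D. \tag{4}
$$

Complexity is measured by the tail energy $\tau(j)=\sum_{k>j}\|W_k\|_F^2$. We study two classes of loops that satisfy (2) and (4):

- $\mathcal S_s$ consists of those with $\tau(j)\le L(1+j)^{-2s}$ for all $j\ge0$.
- $\mathcal E_m$ consists of those for which $W$ and $M$ are analytic and satisfy (2) in $|z|>e^{-1/m}$. Their time constants are at most $m$.

Neither class restricts the order of the system.

The least-squares ARX estimate of order $n$ minimizes

$$
\frac1N\sum_{t=1}^N\big[\hat A(q)y_t-\hat B(q)u_t\big]^2 \tag{5}
$$

over $\hat A=1+\sum_{k=1}^na_kq^{-k}$ and $\hat B=\sum_{k=1}^nb_kq^{-k}$. It uses $N+n$ samples. Let $\hat p$ be the zero of $\hat A$ in $\mathcal D$ if there is exactly one, and the center of $\mathcal D$ otherwise. We seek the best accuracy possible uniformly over each class, and ask whether ARX estimates attain it.

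Constants $C$ may depend on $\kappa,L,s,\varrho,\delta$ and $\mathcal D$. All $O_P$ and $o_P$ statements are uniform over the class considered. The symbol $|\cdot|$ also denotes the Euclidean or $\ell^2$ norm.

## 3 Accuracy of the Unstable Poles

### 3.1 Least squares

Throughout this subsection, $n\ge1$ and $n\log N/N\to0$. We begin with two auxiliary results, the first of a standard type.

**Proposition 1.** *Let $x_t$ be a centered stationary Gaussian process in $\mathbb R^2$ with spectrum at most $\kappa^2I$. Let $\hat\Gamma$ be the sample second-moment matrix of $[x_t^T\cdots x_{t-n}^T]^T$ over $t=1,\dots,N$. Then*

$$
\|\hat\Gamma-\mathbb E\hat\Gamma\|=O_P\big(\sqrt{n\log N/N}\big).
$$

*Proof.* Set $x_t=0$ outside $[1-n,N]$ and sum over all $t$, still dividing by $N$. This gives a block Toeplitz matrix $\tilde\Gamma$.

The added terms involve only the first $n$ or the last $n$ samples. At either end, their sum has norm at most $N^{-1}\sup_\omega|\sum_t x_te^{-i\omega t}|^2$, where $t$ runs over these samples. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $n$ is controlled by its values on a grid of $O(n)$ points. Gaussian tail bounds therefore give $\|\tilde\Gamma-\hat\Gamma\|=O_P(n\log N/N)$.

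The matrix $\mathbb E\tilde\Gamma-\mathbb E\hat\Gamma$ has as symbol $n/N$ times a Fejér mean of the spectrum. Its norm is at most $\kappa^2n/N$.

Finally, $\tilde\Gamma-\mathbb E\tilde\Gamma$ has a symbol of degree $n$. At each frequency, its entries are centered quadratic forms in the data. Their band matrices have operator norm $O(n/N)$ and Frobenius norm $O(\sqrt{n/N})$. The Hanson–Wright inequality [13] and the same grid finish the proof. ∎

We identify a causal row filter $a(q)$ with its coefficient vector in $\ell^2$. An index $\alpha$ consists of a lag $k_\alpha\ge0$ and a channel in $\{1,2\}$, and $e_\alpha$ is the corresponding unit vector. Put

$$
\langle a,b\rangle_N=\frac1N\sum_{t=1}^N\big(a(q)\xi_t\big)\big(b(q)\xi_t\big),
\qquad
\Delta_{\alpha\beta}=\langle e_\alpha,e_\beta\rangle_N-e_\alpha^Te_\beta ,
$$

and $\|a\|_N^2=\langle a,a\rangle_N$. Let $\Pi$ be the projection onto lags $1,\dots,n$, and let $k_0=\lceil\log N\rceil$.

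The *chain* of length $k$ with ends $\alpha,\beta$ is $[\Delta(\Pi\Delta)^{k-1}]_{\alpha\beta}$, and its *offset* is $k_\alpha-k_\beta$. A *chain sum* is a linear combination of the chains of lengths $1,\dots,k_0+1$ with given ends, with deterministic coefficients in $[-1,1]$. Given several chain sums, a *relation* is a set of at least two of them whose offsets, with suitable signs, add up to zero.

**Proposition 2.** *Let $U_1,\dots,U_r$, $r\le4$, be chain sums, each of which has distinct ends or is a single entry of $\Delta$. Let $d$ be the largest number of disjoint relations among them. For large $N$:*

*(a) $|\mathbb E\,U_1\cdots U_r|\le CN^{d-r}$.*

*(b) If $U_1$ has distinct ends and contains no chain of length one, then $\mathbb EU_1^2\le Cn/N^2$.*

*(c) If exactly two of the $2r$ ends have lag above $n$, and these lags differ by at least $N$, then $\mathbb E\,U_1\cdots U_r=0$.*

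*Proof.* Consider a product of $r$ chains with total length $k$. It equals $N^{-k}$ times a sum over $k$ time instants and $k-r$ interior indices. Each summand has $k$ factors, and each factor is a centered product of two noise samples.

By Wick's formula [14], the expectation of a summand counts the pairings of its $2k$ samples in which paired samples are identical and belong to different factors. In case (c), the sample with the largest lag has no possible partner. This proves (c).

A pairing joins the factors into $c\le k/2$ cycles. It is specified by a permutation with $c$ cycles and a choice of entering sample in each factor. Hence there are at most $2^k\binom kck^{k-c}\le4^kk^{k-c}$ pairings with $c$ cycles.

Fix a pairing, and count the summands compatible with it. Given the lags, one time instant in each cycle determines the others, which leaves at most $N^c$ choices. Each cycle also imposes one equation on the lags: the lag increments of its factors, with signs fixed by the pairing, add up to zero.

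To find the rank of these $c$ equations, divide the chains into groups connected through common cycles. A linear combination of the equations eliminates all interior lags exactly when the signed weights of the factors are constant along each chain. The weights then have constant modulus within each group and are determined by one of them. Each group therefore supports at most one dependency.

If a group supports a dependency and the equations are solvable, its offsets have a vanishing signed sum. Such a group cannot be a single chain. A chain of length one cannot be paired with itself. A chain with distinct ends and zero offset has its ends in different channels, so it contains an odd number of samples from each channel.

The rank is thus $c-d'$ for some $d'\le d$. With $\mu=n/N$, the pairing contributes at most

$$
2^kN^{c-k}n^{k-r-c+d'}=2^kN^{d'-r}\mu^{k-r-c+d'}. \tag{6}
$$

The last exponent is the number of free lags, so it is at least $(k-c-4)_+$. Since $k\le4(k_0+1)$, we have $k\mu\to0$ uniformly. Summing over pairings and lengths gives

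$$
|\mathbb E\,U_1\cdots U_r|\le N^{d-r}\sum_{k\le4(k_0+1)}8^kk^8(k\mu)^{(k/2-4)_+}\le CN^{d-r},
$$

which is (a).

In (b) we have $r=2$, $d'\le1$ and $k-c\ge2$. Since $\mu\ge1/N$, (6) is at most $2^k(\mu/N)\mu^{k-c-2}$. The same summation gives $C\mu/N$. ∎

The leading error term of the ARX estimate is the row vector

$$
\zeta_N(z)=\sum_{j\ge1}z^{-j}\,\frac1N\sum_{t=1}^N\xi_{1,t}\,\xi_{t-j}^T .
$$

Its distribution does not depend on the loop. Each scalar coefficient has variance $1/N$, so $\sup_{|z|\ge\varrho}|\zeta_N(z)|=O_P(N^{-1/2})$. We can now state the main upper bound.

**Theorem 3.** *Let $s>0$ and $n\log N/N\to0$. Uniformly over $\mathcal S_s$, the least-squares estimate satisfies*

$$
\sup_{|z|\ge\varrho}\Big|[\hat A,-\hat B]-[A,-B]+\sigma\zeta_NW\Big|
=O_P\Big(n^{-2s}+\frac{\sqrt n}N\Big). \tag{7}
$$

*Proof.* We build trial solutions from an ARX fit to the white noise $\xi$, and show that their defects enter the error through a product.

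*Step 1: change of coordinates.* For a filter $a$ with lags $0,\dots,n$, define

$$
Xa=-[aW]_{>n}M,\qquad \tilde a=a+Xa=[aW]_{\le n}M,
$$

where the brackets retain the indicated lags. The filter $Xa$ has only lags above $n$. The regressors in (5) correspond to the space $\mathcal V=\{\tilde a:a=\Pi a\}$.

Let $o$ be the index with lag zero and channel one. Then $\hat a=[\hat A,-\hat B]M/\sigma$ minimizes $\|\cdot\|_N$ over $\tilde e_o+\mathcal V$. In particular, $\langle\hat a,v\rangle_N=0$ for $v\in\mathcal V$. By (2),

$$
\chi_\gamma^2:=|Xe_\gamma|^2\le\kappa^2\tau(n-k_\gamma),\qquad
\chi^2:=\frac{\|X\|_F^2}N\le\frac{2\kappa^2}N\sum_{j=0}^n\tau(j). \tag{8}
$$

Apply Proposition 1 to $\xi$ and to $x$. It gives an event $\mathcal A$, with probability tending to one, on which:

- the restriction of $\Delta$ to lags $0,\dots,n$ has norm at most $1/8$;
- $|v|^2/2\le\|v\|_N^2\le2|v|^2$ whenever $v=\theta M$ and $\theta$ has degree at most $n$.

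*Step 2: trial solutions.* We work on $\mathcal A$. For $\gamma=o$ or $1\le k_\gamma\le n$, let

$$
f_\gamma=\sum_{k=0}^{k_0}(-\Pi\Delta)^ke_\gamma,\qquad g_\gamma=\Delta f_\gamma .
$$

Then $|f_\gamma|\le2$, and the sum telescopes to give

$$
\Pi(I+\Delta)f_\gamma=\Pi e_\gamma+r_\gamma,\qquad|r_\gamma|\le8^{-k_0}\le N^{-2}.
$$

For every $v=\tilde a\in\mathcal V$, it follows that

$$
\langle\tilde f_\gamma,v\rangle_N-v_\gamma
=a^Tr_\gamma+(Xa)^Tg_\gamma+\langle Xf_\gamma,v\rangle_N. \tag{9}
$$

Since $|a|\le|v|\le\sqrt2\|v\|_N$, the right side has modulus at most $\sqrt2\,\eta_\gamma\|v\|_N$, where

$$
\eta_\gamma=N^{-2}+|X^Tg_\gamma|+\|Xf_\gamma\|_N .
$$

Fix an index $\beta$ with lag $j\in[1,n]$, and put $v=\tilde f_o-\hat a\in\mathcal V$. Equation (9) with $\gamma=o$ gives $\|v\|_N\le\sqrt2\,\eta_o$. With $\gamma=\beta$, it gives

$$
\big|\langle\tilde f_\beta,\tilde f_o\rangle_N-v_\beta\big|\le2\eta_o\eta_\beta .
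$$

Use (9) a third time, with $\gamma=o$ and with $\tilde f_\beta$ in place of $v$:

$$
\langle\tilde f_o,\tilde f_\beta\rangle_N
=f_\beta^Tr_o+(Xf_\beta)^Tg_o+(Xf_o)^Tg_\beta+\langle Xf_o,Xf_\beta\rangle_N .
$$

As $v_\beta=(f_o)_\beta-\hat a_\beta$, we obtain

$$
|\hat a_\beta-(f_o)_\beta|\le|(Xf_\beta)^Tg_o|+|(Xf_o)^Tg_\beta|+3\eta_o\eta_\beta+2N^{-2}. \tag{10}
$$

*Step 3: second moments.* Let $h_\gamma$ be $f_\gamma$ with entry $\gamma$ set to zero. On $\mathcal A$, the removed entry has modulus at most 2. The nonzero entries of $h_\gamma$, and the entries of $g_\gamma$ with lag above $n$, are chain sums with distinct ends.

Let $\{\gamma,\gamma'\}=\{o,\beta\}$, and let $b$ be deterministic with only lags above $n$. We claim that

$$
\mathbb E(b^Tg_\gamma)^2\le C|b|^2/N, \tag{11}
$$

$$
\mathbb E\|Xh_\gamma\|_N^2\le C\chi^2, \tag{12}
$$

$$
\mathbb E\big((Xh_\gamma)^Tg_{\gamma'}\big)^2\le Cj\chi^2/N. \tag{13}
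$$

These expectations are not restricted to $\mathcal A$. Each is a quadratic form in the entries of $b$ or $X$, and we bound its matrix by the largest absolute row sum. By truncation and Fatou's lemma, it suffices to consider finitely many entries. Below, $\alpha,\alpha'$ have lags above $n$, and $\iota,\iota'\ne\gamma$ have lags in $[1,n]$. By Proposition 2(c), only $O(N)$ values of $\alpha'$ contribute for a given $\alpha$.

For (11), the matrix is $\mathbb E(g_\gamma)_\alpha(g_\gamma)_{\alpha'}$. Its entries are $O(N^{-1})$ when $k_\alpha=k_{\alpha'}$ and $O(N^{-2})$ otherwise. The row sums are $O(N^{-1})$.

For (12), the matrix has rows $(\alpha,\iota)$, columns $(\alpha',\iota')$ and entries

$$
\mathbb E\,(h_\gamma)_\iota\,\big(e_\alpha^Te_{\alpha'}+\Delta_{\alpha\alpha'}\big)\,(h_\gamma)_{\iota'} .
$$

The first part has row sums $O(N^{-1})$, because only $O(1)$ indices $\iota'$ give a relation. In the second part, a row has $O(N^2)$ contributing columns. Any relation is a nontrivial linear condition on $(k_{\alpha'},k_{\iota'})$, so only $O(N)$ columns have one. The row sum is $O(N^2N^{-3}+N\,N^{-2})=O(N^{-1})$.

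For (13), call $(\alpha,\iota)$ exceptional if $|k_\alpha-k_{\gamma'}|=|k_\iota-k_\gamma|$. This requires $\gamma'=\beta$ and $k_\alpha=k_\iota+j$, so there are at most $4j$ exceptional pairs. Each product $(g_{\gamma'})_\alpha(h_\gamma)_\iota$ has second moment $O(N^{-2})$. By Cauchy–Schwarz, the sum over exceptional pairs has second moment at most $Cj\|X\|_F^2/N^2$.

For the remaining pairs, the matrix has entries

$$
\mathbb E\,(g_{\gamma'})_\alpha(h_\gamma)_\iota(g_{\gamma'})_{\alpha'}(h_\gamma)_{\iota'} .
$$

A row again has $O(N^2)$ contributing columns. Every relation involves $\alpha'$ or $\iota'$, so $O(N)$ columns have a relation. Two disjoint relations determine the moduli of both of the last two offsets, which leaves $O(1)$ columns. The row sum is $O(N^2N^{-4}+N\,N^{-3}+N^{-2})=O(N^{-2})$. This proves (13).

*Step 4: conclusion.* Applying (11) to the columns of $X$ gives

$$
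\mathbb E|X^Tg_\gamma|^2\le C\chi^2,\qquad \mathbb E\big((Xe_\gamma)^Tg_{\gamma'}\big)^2\le C\chi_\gamma^2/N .
$$

Also, $\mathbb E\|Xe_\gamma\|_N^2=\chi_\gamma^2$, and Proposition 2(b) gives $\mathbb E((f_o)_\beta+\Delta_{\beta o})^2\le Cn/N^2$. Inserting these bounds, (12) and (13) in (10), we find

$$
\mathbb E\,\mathbf 1_{\mathcal A}|\hat a_\beta+\Delta_{\beta o}|
\le Cj\Big(\frac{\sqrt n}N+\chi_o^2+\chi_\beta^2+\chi^2\Big). \tag{14}
$$

In $\mathcal S_s$, (8) gives $\chi_o^2+\chi_\beta^2\le C(1+j)^{2s}n^{-2s}$. It also gives $\chi^2\le Cn^{-2s}$ for $s\le1/4$, and $\chi^2\le C\sqrt n/N$ for $s>1/4$.

Multiply (14) by $\varrho^{-j}$ and sum over $\beta$. The lags above $n$ contribute $O_P(\varrho^{-n})$, because $|\hat a|\le2|\tilde e_o|\le C$ on $\mathcal A$. Thus $\hat a(z)-[1,0]+\zeta_N(z)$ obeys the bound in (7). Multiplication by $\sigma W$, with $\sigma\le\kappa$, completes the proof. ∎

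For the pole, define

$$
V=\frac{\sigma^2|P(p)|^2}{|A'(p)|^2\,(|p|^2-1)}. \tag{15}
$$

It is positive, since $\det W(p)=B(p)P(p)/\sigma\ne0$.

**Corollary 4.** *Let $s>0$, $n\to\infty$ and $n\log N/N\to0$. Uniformly over $\mathcal S_s$,*

$$
\hat p-p=\frac{\sigma P(p)}{A'(p)}\,\zeta_{N,2}(p)+O_P\Big(n^{-2s}+\frac{\sqrt n}N\Big), \tag{16}
$$

*where $\zeta_{N,2}$ is the second entry of $\zeta_N$. In particular, take $n=\lfloor N/\log^2N\rfloor$.*

*(a) If $s>1/4$, then $\hat p-p=O_P(N^{-1/2})$. For each loop, $\sqrt N(\hat p-p)$ converges in distribution to*

$$
\frac{\sigma P(p)}{A'(p)}\sum_{j\ge1}w_jp^{-j},
$$

*where the $w_j$ are independent standard normal variables. The mean squared modulus of this limit is $V$.*

*(b) If $s\le1/4$, then $\hat p-p=O_P(N^{-2s}\log^{4s}N)$.*

*Proof.* By (7), $\sup_{|z|\ge\varrho}|\hat A-A|=O_P(N^{-1/2}+n^{-2s})$. Rouché's theorem and (4) give a unique zero $\hat p$ in $\mathcal D$ with probability tending to one.

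The minimum principle for $A(z)/(z-p)$ gives $|A(z)|\ge|z-p|/C$ on $\mathcal D$. Hence $\hat p-p=O_P(N^{-1/2}+n^{-2s})$. Taylor's formula and Cauchy's estimates now give

$$
\hat p-p=-\hat A(p)/A'(p)+O_P(N^{-1}+n^{-4s}).
$$

Since $A(p)=0$, (7) yields (16).

Finitely many sample cross-covariances of independent white noises, multiplied by $\sqrt N$, are asymptotically independent and standard normal [15, Section 11.2]. The remaining terms of $\sqrt N\zeta_{N,2}(p)$ have geometrically decreasing variances. This gives the limit in (a). The rates follow from (16). ∎

The variance $V$ is the limit of parametric Cramér–Rao bounds. Consider the loops

$$
W_h=\begin{bmatrix}1&h(q)\\0&1\end{bmatrix}W,\qquad h(q)=\sum_{j=1}^dh_jq^{-j}, \tag{17}
$$

which have the same controller and reference as $W$. By Whittle's formula [16], the information per sample at $h=0$ has entries

$$
\frac1{4\pi}\int_{-\pi}^{\pi}2\cos\big((j-k)\omega\big)\,d\omega ,
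$$

so it is the identity matrix. Since $A_h=A+\sigma hP$, we have $\partial p/\partial h_j=-\sigma P(p)p^{-j}/A'(p)$. The asymptotic Cramér–Rao bound for $N$ times the mean squared error is therefore $|\sigma P(p)/A'(p)|^2\sum_{j\le d}|p|^{-2j}$. This increases to $V$ as $d\to\infty$, and it is in this sense that we call $\hat p$ efficient.

### 3.2 Long time constants

In $\mathcal E_m$, the term $\chi^2$ in (14) can be of order $m/N$. The preceding proof then gives efficiency only for $m=o(\sqrt N)$. To go further, we minimize the same criterion by gradient steps on separate blocks of data, and average the iterates as in [17].

We use two elementary facts about centered Gaussian vectors. First, if $U$ and $U'$ are jointly Gaussian with covariances $\Sigma$ and $\Sigma'$, then

$$
\operatorname{Var}(U^TU')\le2\operatorname{tr}(\Sigma\Sigma'). \tag{18}
$$

Second, if $\Sigma$ and $\Sigma'$ lie between $\kappa^{-2}I$ and $\kappa^2I$, Pinsker's inequality bounds the total variation distance by

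$$
\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le C\|\Sigma-\Sigma'\|_F. \tag{19}
$$

The classes $\mathcal E_m$ increase with $m$, so we may assume $m\ge\log N$. Put

$$
\Omega=\sqrt{\frac N{m\log^2N}},\quad n=\lceil10m\log N\rceil,\quad\nu=\lceil\Omega\log N\rceil,\quad\nu_0=\lceil\sqrt\Omega\log N\rceil .
$$

Divide the record into $\nu$ blocks of length $\ell=\lfloor N/\nu\rfloor$. Write the ARX residual as $y_t+\vartheta^T\varphi_t$, where $\varphi_t=[x_{t-1}^T\cdots x_{t-n}^T]^T$. Let $J_i(\vartheta)$ be its mean square over block $i$, omitting the first $2n$ instants. Define

$$
\vartheta_1=0,\qquad
\vartheta_{i+1}=\vartheta_i-\frac{\nabla J_i(\vartheta_i)}{2\kappa^2},\qquad
\hat\vartheta=\frac1{\nu-\nu_0}\sum_{i=\nu_0+1}^{\nu}\vartheta_i. \tag{20}
$$

**Theorem 5.** *Let $\log N\le m=o(N/\log^2N)$, and compute $\hat A$, $\hat B$ and $\hat p$ from (20). Uniformly over $\mathcal E_m$, (7) and (16) hold with remainder $o_P(N^{-1/2})$.*

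*Proof.* Since $\Omega\to\infty$, we have $n/\ell\to0$, $\nu_0/\nu\to0$ and $\nu_0/\log N\to\infty$. Cauchy's estimates give $\|W_k\|,\|M_k\|\le\kappa e^{-k/m}$. By (8), $\chi_\gamma\le CN^{-4}$ whenever $k_\gamma\le n/2$.

Let $\vartheta_\star$ minimize the expected squared residual, and write this residual as $\sigma a_\star(q)\xi_t$. The filter $a_\star$ minimizes the $\ell^2$ norm over $\tilde e_o+\mathcal V$, so $|a_\star-e_o|\le\chi_o$. The corresponding ARX polynomials differ from $[A,-B]$ by $O(N^{-4})$ in $\ell^2$, and hence by $o(1)$ on the unit circle. The residual therefore has a uniformly bounded spectrum.

Samples used by different $J_i$ are more than $n$ instants apart, so their covariances are $O(me^{-n/m})=O(N^{-9})$. By (19), their joint law is within $o(1)$ in total variation of the law with independent blocks and the same marginals. We first work under that law.

Let $R=\mathbb E\varphi_t\varphi_t^T$, and let $\hat R_i$ be its sample version in block $i$. Put $d_i=\vartheta_i-\vartheta_\star$, $S_i=\nabla J_i(\vartheta_\star)/2$ and $T_i=(\hat R_i-R)d_i$. Then

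$$
d_{i+1}=(I-\kappa^{-2}R)d_i-\kappa^{-2}(S_i+T_i), \tag{21}
$$

and $S_i$ and $T_i$ have zero mean given the earlier blocks.

Let $v_i=\|\mathbb E\,d_id_i^T\|$. Viewed as a filter, $d_i$ satisfies $\mathbb E|d_i(e^{\mathrm i\omega})|^2\le2nv_i$ at every frequency. Apply (18) given the earlier blocks, and then average. For every unit vector $b$, this gives

$$
\mathbb E(b^TS_i)^2\le C/\ell,\qquad\mathbb E(b^TT_i)^2\le Cnv_i/\ell .
$$

As $\kappa^{-2}I\le R\le\kappa^2I$, for large $N$ we obtain

$$
v_{i+1}\le(1-\kappa^{-4})^2v_i+\frac{C(1+nv_i)}\ell\le(1-\kappa^{-4})v_i+\frac C\ell .
$$

Since $v_1\le C$, it follows that $v_i\le C/\ell$ for $i>\nu_0$.

Let bars denote averages over $\nu_0<i\le\nu$. Summing (21) gives

$$
R\bar d+\bar S=\frac{\kappa^2(d_{\nu_0+1}-d_{\nu+1})}{\nu-\nu_0}-\bar T .
$$

In every unit direction, the right side has second moment at most

$$
\frac C{\nu^2\ell}+\frac{Cn}{\nu\ell^2}=o(N^{-1}).
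$$

The same bound holds for every coefficient of the filter $(\bar d+R^{-1}\bar S)M$. This filter is thus $o_P(N^{-1/2})$ uniformly on $|z|\ge\varrho$. By the total variation bound, this also holds under the true law, to which we now return.

Coefficient $\beta$ of $(R^{-1}\bar S)M/\sigma$ equals $\langle\Pi_{\mathcal V}e_\beta,a_\star\rangle'$. Here $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$ in $\ell^2$, and the prime denotes averaging over the instants used in $\bar S$.

For $1\le k_\beta\le n/2$, we have $|\Pi_{\mathcal V}e_\beta-e_\beta|\le\chi_\beta$. The coefficient therefore differs from $\langle e_\beta,e_o\rangle'$ by $O(N^{-4})$ in mean absolute value. The instants used form a fraction $1-o(1)$ of the record, and the summands of $\Delta_{\beta o}$ are uncorrelated. Hence $\langle e_\beta,e_o\rangle'-\Delta_{\beta o}$ has second moment $o(N^{-1})$, uniformly in $\beta$.

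The lags above $n/2$ contribute $O_P(\varrho^{-n/2})=o_P(N^{-1/2})$. Since $\hat a=a_\star+\bar dM/\sigma$, this proves the expansion (7). The proof of Corollary 4 then gives (16). ∎

### 3.3 Lower bounds

An echo that arrives after the end of the record can hide a displacement of the unstable pole. The displacement is proportional to the energy of the echo.

To exclude degenerate classes, assume that some rational loop $W^\circ$ satisfies (2), (4) and, for $\mathcal S_s$, the tail bound, with strictly better constants than $\kappa$, $\delta$ and $L$. Constants below may also depend on $W^\circ$.

**Theorem 6.** *Under this assumption there is $c>0$ such that every estimator $\tilde p$ based on $N$ consecutive samples of $x_t$ satisfies*

$$
\liminf_{N\to\infty}\;\sup_{W\in\mathcal C}\;\mathbb P_W\big(|\tilde p-p|\ge c\,\rho_N\big)\ge\tfrac13
$$

*in each of the following cases:*

*(a) $\mathcal C=\mathcal S_s$ with $s\ge0$, and $\rho_N=\max(N^{-1/2},N^{-2s})$;*

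*(b) $\mathcal C=\mathcal E_m$ with $m\to\infty$, and $\rho_N=\max(N^{-1/2},e^{-4N/m})$.*

*Proof.* It suffices to find two loops in $\mathcal C$ whose poles are at least $2c\rho_N$ apart and whose data laws have total variation distance at most $1/3$. One of them will be $W^\circ$.

For the term $N^{-1/2}$, apply (17) to $W^\circ$ with $h(q)=h_0N^{-1/2}q^{-1}$. The pole moves by an amount of order $h_0N^{-1/2}$. The covariance matrices of the data differ by at most $Ch_0$ in Frobenius norm. By (19), a small fixed $h_0$ suffices.

For the other terms, let

$$
Y=\varepsilon q^{-2N}\begin{bmatrix}q^{-1}&-q^{-2}\\1&-q^{-1}\end{bmatrix},\qquad
h=\frac{2\varepsilon^2}{1-2\varepsilon^2}, \tag{22}
$$

$$
D=\frac1{\sqrt{1-2\varepsilon^2}}
\begin{bmatrix}(1-h^2)^{-1/2}&0\\0&1\end{bmatrix}
\begin{bmatrix}1&hq^{-1}\\0&1\end{bmatrix}.
$$

Direct multiplication gives $Y^2=0$. On the unit circle, with $*$ denoting conjugate transpose, it also gives

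$$
D(I-YY^*)D^*=I,\qquad(I+Y)(I-YY^*)(I+Y)^*=I+Y+Y^* .
$$

Define $W=D(I-Y)W^\circ$. It has the form (1), and its inverse $M^\circ(I+Y)D^{-1}$ is stable. Its spectrum is

$$
M^\circ(I+Y+Y^*)M^{\circ*}. \tag{23}
$$

The coefficients of $W^\circ$ and $M^\circ$ decay geometrically, and $Y$ begins at lag $2N$. The covariances of the two loops at lags below $N$ therefore differ by $O(\lambda^N)$ for some $\lambda<1$. By (19), the total variation distance tends to zero.

On $\mathcal D$, on the other hand,

$$
A(z)=A^\circ(z)+\sigma^\circ hz^{-1}P^\circ(z)+O(\varepsilon\varrho^{-2N}).
$$

Since $P^\circ(p^\circ)\ne0$, the pole moves by an amount of order $\varepsilon^2$, provided that $\varepsilon$ is small and $\varrho^{-2N}=o(\varepsilon)$.

For (a), take $\varepsilon=\varepsilon_0N^{-s}$. The filter $W-W^\circ=(D-I)W^\circ-DYW^\circ$ has tail energy beyond lag $j$ at most

$$
C\varepsilon^2\min(1,\lambda^{j-2N})\le C\varepsilon_0^2(1+j)^{-2s}.
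$$

Both $W-W^\circ$ and $M-M^\circ$ are $O(\varepsilon_0)$ on $|z|>1$. Thus $W\in\mathcal S_s$ for small $\varepsilon_0$.

For (b), take $\varepsilon=\varepsilon_0e^{-2N/m}$. Then $Y$ and $D-I$ are $O(\varepsilon_0)$ on $|z|>e^{-1/m}$. For large $m$, the loop $W^\circ$ satisfies (2) there with a fixed margin. Thus $W\in\mathcal E_m$ for small $\varepsilon_0$.

In both cases $\varrho^{-2N}=o(\varepsilon)$, and $\varepsilon^2$ has the required size. ∎

Corollary 4 and Theorem 6(a) identify the minimax exponent over $\mathcal S_s$ as $\min(1/2,2s)$. If $m\ge9N/\log N$, Theorem 6(b) gives an error of order at least $N^{-4/9}$. For $s=0$, or for $m$ proportional to $N$, no estimator is uniformly consistent.

## 4 Practical Aspects

The order $n=\lfloor N/\log^2N\rfloor$ requires no knowledge of $s$, $\kappa$ or $L$. In (16), raising the order reduces the bias and leaves the leading random term unchanged. The same argument applies to an isolated simple zero of $B$ in $|z|>\varrho$, with $Q$ and $B'$ replacing $P$ and $A'$ in (15).

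The noise variance needs more care. Let $\hat J$ be the minimum of (5). Step 2 of the proof of Theorem 3 gives

$$
\hat J/\sigma^2=1+(g_o)_o+2(Xf_o)^Tg_o+O(\eta_o^2+N^{-2}).
$$

Step 3 also applies with $\gamma=\gamma'=o$, with no exceptional pairs and with $1$ in place of $j$. In $(g_o)_o$, the chain of length two has mean $2n/N$, and by (6) the longer chains have total mean $O(n^2/N^2)$. Only pairings that join two chains contribute to a covariance, so the count in Proposition 2(b) bounds the variance. For $s>0$ and $n\log N/N\to0$, we conclude that

$$
\hat J/\sigma^2=1-b_{n,N}+\Delta_{oo}+O_P\Big(n^{-2s}+\frac{\sqrt n}N\Big)
$$

uniformly over $\mathcal S_s$. Here $b_{n,N}=2n/N+O(n^2/N^2)$ is deterministic and does not depend on the loop. When $n\gg\sqrt N$, one should divide $\hat J$ by $1-b_{n,N}$ before applying the all-pass correction of [2].

The obstruction in Theorem 6 disappears if the white excitation $\xi_2$ is recorded. The response of $u$ to $\xi_2$ is $M_{22}=A/(\sigma\det W)$, whose zeros in $|z|>1$ are the unstable poles. Classical correlation analysis estimates each of its coefficients without bias and, by (18), with variance at most $2\kappa^2/N$. Keeping $\lceil\log^2N\rceil$ coefficients and using Rouché's theorem gives the rate $N^{-1/2}$ under (2) and (4) alone. Recording the excitation thus improves the rate when $s<1/4$.

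## 5 Examples

### 5.1 Variance of an unstable pole

The example in [2] has $K=\Psi=\lambda_e=1$ and

$$
G=\frac{q^{-1}-1.7q^{-2}}{1-2q^{-1}+2q^{-2}},\qquad H=\frac{1+0.2q^{-1}}{1-0.9q^{-1}} .
$$

At $p=1+i$ we have $F_a'(p)=1$, $|F_a^*(p)|^2=5/16$ and $|H(p)|^2=244/101$. Also, $\sigma^2=4$. Equations (3) and (15) give $V=305/101\approx3.02$.

This loop belongs to every $\mathcal S_s$, for suitable $L$. By (16), the limiting variance is $V$ for every order with $N^a\le n=o(N/\log N)$, where $a>0$ is arbitrary. This accounts for the insensitivity to the order reported in [2].

### 5.2 Two indistinguishable loops

Let $y_t=2y_{t-1}+u_{t-1}+\xi_{1,t}$ and $u_t=-2y_t+\xi_{2,t}$. Then

$$
W^\circ=\begin{bmatrix}1-2q^{-1}&-q^{-1}\\2&1\end{bmatrix},\qquad\det W^\circ=1,
$$

so $M^\circ$ has degree one. By (23), the loop constructed from (22) gives exactly the same distribution for $N$ samples. Its pole is $2(1-h)$, up to an exponentially small term. For $\varepsilon=0.1$, the data cannot distinguish a pole at $2$ from one near $1.959$.

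The same example shows that orders beyond $\sqrt N$ are needed when $s<1/2$. Let $n\to\infty$ with $n\le\sqrt N$. Replace the delay $2N$ in (22) by $n+2$, and take $\varepsilon=\varepsilon_0n^{-s}$. The resulting loops lie in one class $\mathcal S_s$. Their covariances agree with those of $W^\circ$ up to lag $n$, so $\vartheta_\star$ corresponds to the polynomial $1-2q^{-1}$.

Let $S$ be half the gradient of (5) at $\vartheta_\star$. By (18), its covariance has norm $O(1/N)$. Proposition 1 then shows that the least-squares error is $-R^{-1}S+O_P(n\sqrt{\log N}/N)$. Hence $\hat p=2+O_P(\sqrt{\log N/N})$. The true pole differs from $2$ by an amount of order $n^{-2s}\ge N^{-s}$, which is much larger.

## 6 Discussion

For the two classes studied here, an unstable pole can be estimated efficiently as long as little of the loop's memory extends to lags comparable with the record length. The order of the true system plays no role. When the tail energy beyond the record exceeds $N^{-1/2}$, it limits the accuracy of every estimator.

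The results also strengthen the observation in [2]. Over $\mathcal S_s$ with $s>1/4$, a very high ARX order costs nothing in the asymptotic variance of the pole. For $1/4<s<1/2$, least squares needs an order beyond $\sqrt N$ to reach that variance.

Two logarithmic gaps remain. For $s\le1/4$, the bounds in Corollary 4 and Theorem 6 differ by the factor $\log^{4s}N$. For $\mathcal E_m$, the largest time constant that permits the rate $N^{-1/2}$ is located only between $N/\log^2N$ and $N/\log N$. The proofs also rely on Gaussian stationary data, and they do not cover poles that approach the unit circle.
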